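# Model-based Causal Bayesian Optimization with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an agent still profit from a causal graph when unmeasured factors disturb many of its variables at once? The regret guarantee of Sussex, Makarova and Krause for model-based causal Bayesian optimization excludes this case, since it requires independent noise of known distribution. On a graph of depth $N$, that guarantee also grows as $\gamma_T^{(N+1)/2}\sqrt T$, where $\gamma_T$ is the maximum information gain. We propose an algorithm that replays each observation under other interventions and tests candidate models against each other. Its regret grows as $\gamma_T\sqrt T$ at every depth, up to a logarithm and a constant determined by the graph and the strength of confounding. The noise distribution is unknown, and an adversarial hidden confounder may act on all nodes, provided the ancestors of confounded nodes carry some smooth noise of their own. Without this proviso, we obtain regret $T^{1-2^{-N-1}}$ up to information gain factors, and we prove that every algorithm can be forced to pay $\gamma_T^{N/2-O(\log N)}\sqrt T$.

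## 1 Introduction

In agriculture, medicine and manufacturing, an expensive experiment usually reveals intermediate measurements as well as the final outcome. *Causal Bayesian optimization (CBO)* uses a causal graph over these measurements to choose interventions (Aglietti et al., 2020). The MCBO algorithm of Sussex et al. (2023) learns one kernel model per node. For $m+1$ nodes, in-degree $K$ and depth $N$, their Theorem 1 bounds the cumulative regret by

$$
\mathcal O\big(L_f^N L_\sigma^N \beta_T^N K^N m\sqrt{T\gamma_T}\big). \tag{1}
$$

Here $L_f$ and $L_\sigma$ are Lipschitz constants of the mechanisms and of the posterior deviations, and the confidence parameter $\beta_T$ is of order $\sqrt{\gamma_T}$.

This result needs noise terms that are independent, centered and of known distribution. On a farm, however, unrecorded weather moves every soil measurement together with the yield. Regression on the parents then learns the wrong mechanism. For example, let $X_0=\epsilon a+U+\xi_0$ and $Y=-X_0+2U+\xi_1$, with $U$ hidden. If $U$ accounts for most of the variance of $X_0$, the regression slope of $Y$ on $X_0$ is positive, although the causal effect is negative.

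We propose *replay-based CBO (RCBO)*. In each round it draws two independent actions and plays only the first. Each candidate model predicts what would have happened under the second action with the same noise. For the true model, the observed and predicted outcomes are exchangeable, which gives an instrument at every node. A false model gives a biased instrument. The central step of our analysis bounds this bias by quantities the agent can compute, without estimating the confounder.

**Contributions**

- We prove the regret bound $\tilde{\mathcal O}\big((L+5\kappa)^NK^N(\gamma_T+p)\sqrt T\big)$, where $L=\max\{1,L_f\}$, $p$ is the input dimension of one mechanism, and $\kappa$ measures confounding. The setting of (1) has $\kappa=0$. We thus remove the factor $(\beta_TL_\sigma)^N$ in favor of a single confidence parameter, and drop the requirements that the noise be independent, known and stationary.
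- We prove a regret bound for arbitrary bounded noise sequences. It is sublinear for linear and squared exponential kernels.
- We show that a restriction on confounding is necessary for the first result. Without one, nearly the full power $\gamma_T^{N/2}$ in (1) is unavoidable.

## 2 Background and Problem Statement

**Structural causal models** A known directed acyclic graph has topologically ordered nodes $0,\dots,m$. Node $m$ is the scalar reward, and we discard all other nodes that are not its ancestors. We write $pa_i$ for the parents of node $i$ and $an_i$ for its strict ancestors. In-degrees are at most $K\ge1$. The longest path ending at $i$ has $N_i$ edges, and $N=N_m$.

**Interventions** A soft intervention is a vector $a=(a_i)_i$ in a compact set $\mathcal A\subset\prod_i\mathcal A_i$, with $\mathcal A_i\subset\mathbb R^q$ compact. This covers cardinality constraints and actions shared between nodes. The variables have dimension at most $d$ and satisfy

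$$
x_i=f_i(z_i,a_i)+\omega_i,\qquad z_i=(x_j)_{j\in pa_i},
$$

with unknown mechanisms $f=(f_i)_i$. Let $X(a,\omega)$ be the solution and $Y(a,\omega)=X_m(a,\omega)$.

**Problem statement** In round $t$, nature selects a hidden variable $U_t$ in an arbitrary space, possibly depending on all earlier rounds. Given the past and $U_t=u$, the terms $\omega_{i,t}$ are independent with unknown laws $P_i^u$ on $[-1,1]^d$. The agent plays $a_t$ and observes $x_t=X(a_t,\omega_t)$. Given the past, its random choices are independent of $(U_t,\omega_t)$. Taking $U_t=\omega_t$ shows that this protocol allows every joint distribution of the noise.

**Performance metric** We study

$$
R_T=\max_{a\in\mathcal A}\sum_{t=1}^T\big[Y(a,\omega_t)-Y(a_t,\omega_t)\big].
$$

Sussex et al. (2023) use expected rewards instead. For noise drawn afresh from a fixed law, Azuma's inequality bounds their regret by $R_T+\mathcal O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$, so our upper bounds transfer.

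**Regularity assumptions** Each $x_j$ takes values in a compact convex set $\mathcal X_j$. The domain $\mathcal S_i=\prod_{j\in pa_i}\mathcal X_j\times\mathcal A_i$ has diameter at most $D$ and dimension at most $p=Kd+q$. Node $i$ has a kernel on pairs (input, output coordinate), bounded by 1, with reproducing kernel Hilbert space $\mathcal H_i$. We write $g_i(s)=\Phi_i(s)^*g_i$, where the columns of $\Phi_i(s)$ are the feature vectors of the output coordinates. For a parameter $\lambda\ge1$, the maximum information gain is

$$
\gamma_T=\max_i\sup_{s_1,\dots,s_T\in\mathcal S_i}\tfrac12\log\det\Big(I+\lambda^{-1}\sum_t\Phi_i(s_t)\Phi_i(s_t)^*\Big).
$$

This is no larger than the quantity in (1), which has the noise variance in place of $\lambda$.

Fix $B,L\ge1$. Let $\mathcal F_i$ consist of the $L$-Lipschitz functions in $\mathcal H_i$ of norm at most $B$, and let $\mathcal F=\prod_i\mathcal F_i$. We extend these functions to all parent values by projecting onto the sets $\mathcal X_j$. Convexity serves only this purpose. Without it, a clipped coordinatewise McShane extension works, with $\sqrt d\,L$ in place of $L$.

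### 2.1 Related Work

The closest improvement of (1) is due to Yan et al. (2024). For independent noise, they remove the power of the confidence parameter, with a bound in terms of eluder dimension and covering numbers at scale $1/T$. Xu et al. (2023) obtain the rate $\gamma_T\sqrt T$ for deterministic networks whose nodes can be queried separately. Kakade et al. (2020) obtain polynomial dependence on depth in kernelized control with independent Gaussian noise. The Bayesian bound of Zhang & Lu (2026) also assumes independent Gaussian noise, and retains a confidence factor per layer. Our advance over these works is the treatment of confounded noise, under which their node-wise regressions are inconsistent.

Aglietti et al. (2020) allow confounders but give no regret bound. Javidian (2026) proves one for linear Gaussian models whose effects are identifiable from observational data. We need neither linearity nor identifiability. The survey of Huang et al. (2026) lists robustness to violated causal assumptions as an open challenge.

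Several of our ingredients have earlier sources. Krishnamurthy et al. (2018) and Kirschner & Krause (2021) randomize actions to cancel an additive bias in a single reward equation. There, the features of the unplayed action are known, whereas on a graph they depend on unknown upstream mechanisms. Replay is Pearl's (2009) computation of counterfactuals. Estimated upstream residuals also underlie control function methods (Newey et al., 1999). Optimistic multiplicative weights are due to Sessa et al. (2019), and were brought to CBO by Sussex et al. (2024), whose adversary acts through observed variables.

## 3 Algorithm

**Replay** Suppose $x$ was observed under action $a$. Its replay under another action $b$ and a model $g\in\mathcal F$ is defined in topological order by

$$
x_i^g=x_i-g_i(z_i,a_i)+g_i(z_i^g,b_i),\qquad z_i^g=(x_j^g)_{j\in pa_i}. \tag{2}
$$

For a candidate $g$ and a challenger $h$, define the instrument

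$$
w_i(h,g)=(h_i-g_i)(z_i,a_i)-(h_i-g_i)(z_i^h,b_i). \tag{3}
$$

We write $w_{i,t}$ for its value at $(x_t,a_t,b_t)$, where $b_t$ is the unplayed action of round $t$.

**Statistical model** Define $\Lambda_i(s)=1+s\sum_{j\in pa_i}\Lambda_j(s)$. This sums $s^{\text{length}}$ over the paths ending at $i$, so $\Lambda_m(s)\le(N+1)(Ks)^N$ for $s\ge1$. Set

$$
\Lambda_i=\Lambda_i(L),\qquad \iota=\log\frac{eTL\Lambda_m(1+D)}{\delta},\qquad \beta=C_0\,\iota\sqrt{\gamma_T+\lambda p},\qquad \beta_i=\Lambda_i\beta,
$$

where $C_0\ge1$ is a sufficiently large constant depending only on $B$ and $d$. The evidence of $h$ against $g$, and its scale, are

$$
G_{i,t}(h,g)=\sum_{s\le t}\big\langle w_{i,s}(h,g),\,x_{i,s}-g_i(z_{i,s},a_{i,s})\big\rangle,\qquad
W_{i,t}(h,g)^2=\beta_i^2+\sum_{s\le t}\|w_{i,s}(h,g)\|^2.
$$

Given a parameter $\kappa\in[0,\infty]$, we allow for confounding through the slack

$$
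\Delta_{i,t}=\begin{cases}2\kappa\,W_{i,t}\sum_{j\in an_i}W_{j,t}&\kappa<\infty,\\[2pt] 3\sqrt{dT}\,\Lambda_i\max_{j\in an_i}W_{j,t}&\kappa=\infty,\end{cases}
$$

which is zero at root nodes. The plausible models are those that survive all challenges:

$$
\mathcal M_t=\big\{g\in\mathcal F:\ G_{i,t}(h,g)\le\beta_iW_{i,t}(h,g)+\Delta_{i,t}(h,g)\ \text{ for all } i \text{ and all } h\in\mathcal F\big\}. \tag{4}
$$

**Acquisition function** Let $\hat y_t(b)$ be the supremum over $g\in\mathcal M_{t-1}$ of the reward $x_m^g$ obtained by replaying $x_t$ from $a_t$ to $b$. Set it to zero if $\mathcal M_{t-1}$ is empty. Actions are drawn from a smallest $1/(TL\Lambda_m)$-net $\mathcal A^\circ\subset\mathcal A$ for the metric $\max_i\|a_i-a_i'\|$.

> **Algorithm 1: Replay-based Causal BO (RCBO)**
>
> Set $\mathcal M_0=\mathcal F$ and $\eta=B^{-1}\sqrt{\log|\mathcal A^\circ|/(8T)}$. For $t=1,\dots,T$:
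>
> 1. Set $\pi_t(a)\propto\exp\big(\eta\sum_{s<t}\hat y_s(a)\big)$ on $\mathcal A^\circ$.
> 2. Draw $a_t,b_t$ independently from $\pi_t$. Play $a_t$ and observe $x_t$.
> 3. Compute $\hat y_t$ from $\mathcal M_{t-1}$, then form $\mathcal M_t$ by (4).

As in the analysis of MCBO, optimization over models is assumed to be exact. We make no claim of computational efficiency.

## 4 Theoretical Analysis

We first state our assumptions and then the guarantees. Proofs are in Appendix A. Throughout, $C$ denotes constants depending only on $B$ and $d$. The Hellinger distance is $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$, and $P+y$ is the translate of $P$ by $y$.

**Assumption 1** (*Mechanisms*). $f\in\mathcal F$.

**Assumption 2** (*Confounding level*). Let $\mu_i(u)$ be the mean of $P_i^u$. For a known $\kappa<\infty$, and for all $u$, $i$, $j\in an_i$ and $y$,

$$
\|\mu_i(u)\|\;H(P_j^u,P_j^u+y)\le\kappa\|y\|.
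$$

Independent centered noise satisfies Assumption 2 with $\kappa=0$, even if it is discrete or absent. For a confounded example, let $\omega_i=U_i+\xi_i$, where $(U_0,\dots,U_m)$ is arbitrary subject to $\|U_i\|\le s$. If the $\xi_i$ are centered, independent of everything else, and have Fisher information at most $I_0$, then $\kappa=s\sqrt{I_0}/2$ suffices. Thus $\kappa$ compares the size of the confounder with the width of each node's own noise.

**Theorem 1.** *Under Assumptions 1 and 2, for every $T\ge1$, $\lambda\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$
R_T\le C\,\iota\,(N+1)\,\Lambda_m(L+5\kappa)\,\sqrt{T(1+\gamma_T)(\gamma_T+\lambda p)}.
$$

*With $\lambda=1$, omitting logarithms and factors polynomial in $N$, this reads*

$$
R_T=\tilde{\mathcal O}\big((L+5\kappa)^NK^N(\gamma_T+p)\sqrt T\big).
$$

In the proof of (1), each layer costs $K(1+L_f+2\beta_TL_\sigma)$, which grows with $T$. Here it costs the constant $K(L+5\kappa)$. No continuity or calibration assumption on a posterior is needed.

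For squared exponential kernels, $\gamma_T=\mathcal O(\log^{p+1}T)$ (Srinivas et al., 2010). The regret is then of order $\sqrt T\log^{p+2}T$ at every fixed depth. For Matérn-$\nu$ kernels, $\gamma_T=\tilde{\mathcal O}((T/\lambda)^{p/(2\nu+p)})$ (Vakili et al., 2021; Whitehouse et al., 2023). Choosing $\lambda=T^{p/(2\nu+2p)}$, as in the latter work, gives regret $\tilde{\mathcal O}(T^{(\nu+2p)/(2\nu+2p)})$. This is sublinear at every depth, whereas (1) becomes vacuous on deep graphs.

We next drop Assumption 2.

**Theorem 2.** *Under Assumption 1 alone, Algorithm 1 with $\kappa=\infty$ satisfies, with probability at least $1-\delta$,*

$$
R_T\le C(N+1)\Lambda_m\sqrt{1+\gamma_T}\;T\,(\beta^2/T)^{2^{-N-1}}.
$$

For linear and squared exponential kernels this is $\tilde{\mathcal O}(T^{1-2^{-N-1}})$. The exponent does not depend on the width of the graph or the dimension of the actions. Our last result shows that the rate must deteriorate with depth.

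**Theorem 3.** *Let $r\ge2$ and $T\ge1$ be integers, and let $A=\lceil(4T)^{1/r}\rceil$. There is a problem with depth $N=r+\lceil\log_2r\rceil$, in-degree $K=r^2+1$, $d=B=2$, $q=1$, $L=50$ and $\gamma_T\le\frac A2\log(1+T)$, whose noise vectors are i.i.d. across rounds with a known law, such that the following holds. For every algorithm there is $f\in\mathcal F$ for which, with probability at least $1/2$,*

$$
R_T\ \ge\ \tfrac1{27}\,T^{1-1/(2r)}\ \ge\ \tfrac1{27}\,(A/3)^{(r-1)/2}\sqrt T .
$$

For fixed $r$, this is $\tilde\Omega(\gamma_T^{(r-1)/2}\sqrt T)$ with $r=N-O(\log N)$. For $r\ge4$, the rate of Theorem 1 is therefore unattainable without an assumption on the noise.

## 5 Conclusion

Model-based CBO does not need independent or known noise. Under bounded confounding, replay achieves regret of order $\gamma_T\sqrt T$, and under unrestricted confounding no algorithm does. Several questions remain open. Theorem 1 is still exponential in depth, and it exceeds the best single-node rate in fixed dimension, $\sqrt{T\gamma_T}$, by a factor $\sqrt{\gamma_T}$. The exponents in Theorems 2 and 3 do not match. An efficient implementation and adaptation to unknown $\kappa$ are also left to future work.

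## A Appendix

### A.1 Background

We use three standard facts.

**(F1)** Let $J_t$ be a martingale with $J_0=0$, increments bounded by $c$, and predictable variation $v_t$. Put $\ell=\log(eT/\delta')$. Each of the following holds for all $t\le T$ with probability $1-\delta'$:

- $|J_t|\le c\sqrt{2T\ell}$, by the maximal Azuma inequality.
- $|J_t|\le C(\sqrt{v_t\ell}+c\ell)$, by Freedman (1975) and a union bound over dyadic values of $v_t$.

**(F2)** For any gains $\hat y_t$ in $[-4B,4B]$ and any $a\in\mathcal A^\circ$, the weights of Algorithm 1 satisfy $\sum_t[\hat y_t(a)-\langle\pi_t,\hat y_t\rangle]\le8B\sqrt{T\log|\mathcal A^\circ|/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

**(F3)** Let $\Psi_t$ map $\mathbb R^d$ linearly to a Hilbert space, with $\|\Psi_t\|^2\le d$, and let $V_t=\lambda I+\sum_{s\le t}\Psi_s\Psi_s^*$. Then

$$
\sum_{t\le T}\|\Psi_t^*V_{t-1}^{-1}\Psi_t\|\le(1+d)\log\det(V_T/\lambda).
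$$

Indeed, step $t$ multiplies the determinant by $\det(I+\Psi_t^*V_{t-1}^{-1}\Psi_t)$, and $y\le(1+y)\log(1+y)$ for $y\ge0$.

We also need a hybrid argument for triangular shifts.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent with laws $P_j$, and let $\xi_j'=\xi_j+s_j(\xi_1,\dots,\xi_{j-1})$. Then*

$$
H(\operatorname{Law}\xi,\operatorname{Law}\xi')\le\sum_j\big(\mathbb E\,H^2(P_j,P_j+s_j)\big)^{1/2}.
$$

*Proof.* Let $Q_j$ be the law of $(\xi_1',\dots,\xi_j',\xi_{j+1},\dots,\xi_n)$. The first $j-1$ coordinates have the same law under $Q_{j-1}$ and $Q_j$. They determine $\xi_1,\dots,\xi_{j-1}$, and hence $s_j$. Given them, coordinate $j$ has law $P_j$ or $P_j+s_j$, respectively. The later coordinates are independent of these and have the same law under both measures. Thus $H^2(Q_{j-1},Q_j)=\mathbb E H^2(P_j,P_j+s_j)$, and the triangle inequality finishes the proof. ∎

### A.2 Proofs for the Theoretical Analysis

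Section A.2.1 shows that the test statistics concentrate uniformly over models. Section A.2.2 computes their means and bounds the regret in terms of general confidence radii. Sections A.2.3 and A.2.4 prove the theorems.

We write $\mathbb E_t$ for expectation given all randomness of the rounds before $t$. Let $\Lambda_{ji}$ be the sum of $L^{\text{length}}$ over paths from $j$ to $i$, with $\Lambda_{ii}=1$. Then $\Lambda_i=\sum_j\Lambda_{ji}\ge|an_i|+1$. We equip $\mathcal F$ with the pseudometrics

$$
\rho_i(h,h')=\Lambda_i\max_{j\in an_i\cup\{i\}}\|h_j-h_j'\|_\infty.
$$

#### A.2.1 Model complexity

**Lemma 2.**

1. *If $x=X(a,\omega)$, then $x^f=X(b,\omega)$. For any $g$, replaying $x^g$ from $b$ to $a$ under $g$ returns $x$.*
2. *$\|x_i^h-x_i^g\|\le\sum_j\Lambda_{ji}\|w_j(h,g)\|$.*
3. *The maps $h\mapsto w_i(h,f)$ and $h\mapsto w_i(f,h)$ are $4$-Lipschitz for $\rho_i$.*

*Proof.* Part 1 follows from (2) by induction over nodes. For part 2, equations (2) and (3) give

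$$
x_i^h-x_i^g=-w_i(h,g)+g_i(z_i^h,b_i)-g_i(z_i^g,b_i).
$$

Hence $\|x_i^h-x_i^g\|\le\|w_i(h,g)\|+L\sum_{j\in pa_i}\|x_j^h-x_j^g\|$, and we unroll this recursion.

For part 3, let $\epsilon=\rho_i(h,h')/\Lambda_i$. Then $\|w_j(h,h')\|\le2\epsilon$ for $j\in an_i$, so $\|x_j^h-x_j^{h'}\|\le2\epsilon\Lambda_j$. Since $h_i'-f_i$ is $2L$-Lipschitz,

$$
\|w_i(h,f)-w_i(h',f)\|\le2\epsilon+2L\sum_{j\in pa_i}2\epsilon\Lambda_j\le4\epsilon\Lambda_i.
$$

The second map changes by at most $2\epsilon$. ∎

**Lemma 3.** *There is a constant $C_1\ge1$, depending only on $B$ and $d$, with the following property. Let $\Gamma_i=C_1\iota\Lambda_i^2(\gamma_T+\lambda p)$. For every $\epsilon\ge1/T$, the space $(\mathcal F,\rho_i)$ has an $\epsilon$-net of log-cardinality at most $\Gamma_i+\Gamma_i^2/(T\epsilon^2)$.*

*Proof.* We first cover a single class $\mathcal F_j$ in the supremum norm, at a scale $\epsilon\ge1/(T\Lambda_m)$. We drop the index $j$ and assume $\gamma_T>0$, since otherwise the class is $\{0\}$.

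Choose $s_1,\dots,s_T$ greedily, with $\Psi_t=\Phi(s_t)$ in (F3), so that $s_t$ maximizes $\|\Phi(s)^*V_{t-1}^{-1}\Phi(s)\|$ within a factor 2. Since $V_t$ increases, (F3) gives

$$
\sup_s\|\Phi(s)^*V_T^{-1}\Phi(s)\|\le4(1+d)\gamma_T/T.
$$

Let $\Pi$ project onto the eigenspaces of $V_T$ with eigenvalue at most $2\lambda$. Then $I-\Pi$ has rank at most $2\gamma_T/\log2\le3\gamma_T$. Also $\Pi\preceq2\lambda V_T^{-1}$, so every column $\varphi$ of $\Pi\Phi(s)$ has $\|\varphi\|^2\le\varrho^2:=8(1+d)\lambda\gamma_T/T$.

Put $\epsilon'=\epsilon/(8\sqrt d)$. Take an $\epsilon/(4L)$-net $\mathcal S'$ of the domain, with $\log|\mathcal S'|\le Cp\iota$. We give each function $g$ two labels.

The first label is the nearest point to $(I-\Pi)g$ in an $\epsilon'$-net of the radius-$B$ ball in the range of $I-\Pi$. There are at most $(1+2B/\epsilon')^{3\gamma_T}$ such labels.

The second label comes from the perceptron argument of T. Zhang (2002). Start at $v=0$. While some column $\varphi$ of $\Pi\Phi(s)$ with $s\in\mathcal S'$ has $|\langle g-v,\varphi\rangle|>\epsilon'$, add $\pm\epsilon'\varphi/\varrho^2$ to $v$, using the sign of this inner product. Each step lowers $\|g-v\|^2$ by at least $(\epsilon'/\varrho)^2$. The final $v$ is the label, and it takes at most $(2d|\mathcal S'|+1)^{(B\varrho/\epsilon')^2}$ values.

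Functions with equal labels differ by at most $4\epsilon'\sqrt d=\epsilon/2$ on $\mathcal S'$, and hence by at most $\epsilon$ everywhere. One representative per pair of labels gives a net of log-cardinality at most $C\iota\gamma_T(1+\lambda p/(T\epsilon^2))$.

Apply this at scale $\epsilon/\Lambda_i$ to the at most $\Lambda_i$ nodes in $an_i\cup\{i\}$. The total is at most $C\iota\Lambda_i\gamma_T+C\iota\Lambda_i^3\gamma_T\lambda p/(T\epsilon^2)$, which proves the claim. ∎

Let $\bar G_{i,t}$ and $\bar W_{i,t}^2$ be obtained from $G_{i,t}$ and $W_{i,t}^2$ by applying $\mathbb E_s$ to the summand of round $s$, for fixed models.

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $i$, $t\le T$ and $h\in\mathcal F$, and at both arguments $(h,f)$ and $(f,h)$,*

$$
|G_{i,t}-\bar G_{i,t}|\le\tfrac18\beta_i\bar W_{i,t},\qquad \tfrac78\bar W_{i,t}^2\le W_{i,t}^2\le\tfrac98\bar W_{i,t}^2.
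$$

*Proof.* Fix $i$, the order of the arguments, and one of the statistics $G$ and $W^2$. Write $w_t(h)$ for the instrument, $\xi_t(h)$ for the summand, and $\Gamma=\Gamma_i$. We have $|\xi_t|\le C\|w_t\|\le C$, and $\xi_t$ is $C$-Lipschitz for $\rho_i$ by Lemma 2. Let

$$
J_t(h)=\sum_{s\le t}\big(\xi_s(h)-\mathbb E_s\xi_s(h)\big),\qquad v_t(h)=\sum_{s\le t}\mathbb E_s\|w_s(h)\|^2.
$$

We claim that, with probability at least $1-\delta/(8(m+1))$,

$$
|J_t(h)|\le C\big(\sqrt{\Gamma v_t(h)}+\iota\Gamma\big)\quad\text{for all }t\le T\text{ and }h. \tag{5}
$$

This is trivial if $\Gamma\ge T$. Otherwise let $\epsilon_k=2^{-k}\sqrt{\Gamma/T}$, and let $k_*\le\iota$ be the last index with $\epsilon_k\ge\Gamma/T$. For $k\le k_*$, Lemma 3 gives an $\epsilon_k$-net of log-cardinality at most $(1+4^k)\Gamma$. Let $h^{(k)}$ be its nearest point to $h$. We bound three contributions.

- Freedman's inequality and a union bound over the coarsest net give $|J_t(h^{(0)})|\le C(\sqrt{\Gamma v_t(h^{(0)})}+\Gamma)$. By Lemma 2, $\sqrt{v_t(h^{(0)})}\le\sqrt{v_t(h)}+4\sqrt\Gamma$.
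- Since $\rho_i(h^{(k)},h^{(k-1)})\le3\epsilon_k$, Azuma's inequality and a union bound over such pairs give $|J_t(h^{(k)})-J_t(h^{(k-1)})|\le C\epsilon_k\sqrt{T4^k\Gamma}=C\Gamma$.
- Deterministically, $|J_t(h)-J_t(h^{(k_*)})|\le CT\epsilon_{k_*}\le C\Gamma$.

The constants can be chosen so that level $k$ fails with probability at most $e^{-4^{k+1}\Gamma}$. Since $\Gamma\ge\iota\ge\log(e(m+1)/\delta)$, this proves (5).

Now $\beta_i^2=(C_0^2/C_1)\iota\Gamma$ and $\bar W_{i,t}^2=\beta_i^2+v_t$. For large $C_0$, the right side of (5) is at most $\beta_i\bar W_{i,t}/8\le\bar W_{i,t}^2/8$. A union bound over the $4(m+1)$ choices finishes the proof. ∎

#### A.2.2 Analysis in terms of general confidence radii

The next lemma is the main step. Part 1 shows that the true model gathers evidence against false ones under any noise. Parts 2 and 3 limit the evidence that a false model can gather against the truth.

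**Lemma 5.** *Fix a round $t$, omit it from the subscripts, and write $|w|_2=(\mathbb E_t\|w\|^2)^{1/2}$. For all $g,h\in\mathcal F$:*

1. *$\mathbb E_t\langle w_i(f,g),x_i-g_i(z_i,a_i)\rangle=\frac12|w_i(f,g)|_2^2$.*
2. *Under Assumption 2, $\mathbb E_t\langle w_i(h,f),\omega_i\rangle\le\kappa\,|w_i(h,f)|_2\sum_{j\in an_i}|w_j(h,f)|_2$.*
3. *In general, $\mathbb E_t\langle w_i(h,f),\omega_i\rangle\le2\sqrt d\sum_{j\in an_i}\Lambda_{ji}|w_j(h,f)|_2$.*

*Proof.* *Part 1.* Condition on $\omega$. Let $e(a)$ be the value of $f_i-g_i$ at the input that node $i$ receives in $X(a,\omega)$. By Lemma 2, $w_i(f,g)=e(a)-e(b)$, while $x_i-g_i(z_i,a_i)=\omega_i+e(a)$. Since $a$ and $b$ are i.i.d.,

$$
\mathbb E\langle e(a)-e(b),\omega_i\rangle=0,\qquad \mathbb E\langle e(a)-e(b),e(a)\rangle=\tfrac12\mathbb E\|e(a)-e(b)\|^2. \tag{6}
$$

*Part 2.* Condition on $U_t=u$ and on $a,b$. Let $w_j^{ab}(\omega)$ be the value of $w_j(h,f)$ when $X(a,\omega)$ is replayed from $a$ to $b$. It depends only on $\omega_{an_j}$. Let $n_j^{ab}$ be its $L^2$ norm given $u$. Define the triangular shift

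$$
\sigma(\omega)_j=\omega_j-w_j^{ab}(\omega).
$$

Equations (2) and (3) give $x_j^h-f_j(z_j^h,b_j)=\sigma(\omega)_j$, so $x^h=X(b,\sigma(\omega))$. Replaying back under $h$ returns $x$ and swaps the two terms of (3). Therefore

$$
w_i^{ba}(\sigma(\omega))=-w_i^{ab}(\omega). \tag{7}
$$

Let $P$ and $Q$ be the laws of $\omega_{an_i}$ and $\sigma(\omega)_{an_i}$. By (7) and Cauchy–Schwarz,

$$
\|\mathbb E_Pw_i^{ab}+\mathbb E_Pw_i^{ba}\|=\Big\|\int w_i^{ba}\,(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})\Big\|\le H(P,Q)\,(n_i^{ba}+n_i^{ab}).
$$

Lemma 1 and Assumption 2 give $\|\mu_i(u)\|H(P,Q)\le\kappa\sum_{j\in an_i}n_j^{ab}$. Given $u$, the term $\omega_i$ is independent of $\omega_{an_i}$. Averaging over $(u,a,b)$ and using the exchangeability of $a$ and $b$, we obtain

$$
\mathbb E_t\langle w_i(h,f),\omega_i\rangle=\tfrac12\mathbb E_t\big\langle\mu_i(u),\mathbb E_Pw_i^{ab}+\mathbb E_Pw_i^{ba}\big\rangle\le\frac\kappa2\sum_{j\in an_i}\mathbb E_t\big[(n_i^{ba}+n_i^{ab})\,n_j^{ab}\big].
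$$

Since $\mathbb E_t(n_j^{ab})^2=\mathbb E_t(n_j^{ba})^2=|w_j(h,f)|_2^2$, Cauchy–Schwarz proves the claim.

*Part 3.* We have $w_i(h,f)+w_i(f,h)=(h_i-f_i)(z_i^f,b_i)-(h_i-f_i)(z_i^h,b_i)$. By Lemma 2, its norm is at most

$$
2L\sum_{k\in pa_i}\|x_k^h-x_k^f\|\le2\sum_{j\in an_i}\Lambda_{ji}\|w_j(h,f)\|.
$$

Now use $\|\omega_i\|\le\sqrt d$ and the first identity in (6). ∎

**Lemma 6.** *Suppose that Assumption 2 holds or that $\kappa=\infty$. On $\mathcal E$, for all $t\le T$, we have $f\in\mathcal M_t$. Moreover, every $g\in\mathcal M_t$ satisfies, at the argument $(f,g)$,*

$$
\tfrac49W_{i,t}^2\le2\beta_iW_{i,t}+\Delta_{i,t}\qquad\text{for all }i. \tag{8}
$$

*Proof.* We omit the index $t$. At the argument $(h,f)$, sum part 2 or part 3 of Lemma 5 over rounds and apply Cauchy–Schwarz. This gives, respectively,

$$
\bar G_i\le\kappa\bar W_i\sum_{j\in an_i}\bar W_j\qquad\text{or}\qquad\bar G_i\le2\sqrt{dT}\,\Lambda_i\max_{j\in an_i}\bar W_j.
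$$

By Lemma 4, $\bar G_i\le\Delta_i$ and $G_i\le\bar G_i+\beta_iW_i$. Hence $f\in\mathcal M_t$.

At the argument $(f,g)$, part 1 of Lemma 5, Lemma 4 and $\bar W_i\ge\beta_i$ give

$$
G_i\ge\tfrac12(\bar W_i^2-\beta_i^2)-\tfrac18\beta_i\bar W_i\ge\tfrac12\bar W_i^2-\tfrac58\beta_i\bar W_i\ge\tfrac49W_i^2-\beta_iW_i.
$$

Combining this with (4) for the challenger $h=f$ yields (8). ∎

**Lemma 7.** *In the setting of Lemma 6, let $\tau_i\ge\beta_i$ be numbers such that, on $\mathcal E$, $W_{i,t}(f,g)\le\tau_i$ for all $i$, $t\le T$ and $g\in\mathcal M_t$. Then, with probability at least $1-\delta$,*

$$
R_T\le C\sqrt{T(1+\gamma_T)}\sum_i\Lambda_{im}\tau_i.
$$

*Proof.* The reward is $L\Lambda_m$-Lipschitz in the action, so restricting the comparator to $\mathcal A^\circ$ costs at most 1. We have $|\hat y_t|\le3B+1\le4B$. On $\mathcal E$, Lemmas 2 and 6 give $Y(a,\omega_t)\le\hat y_t(a)$ for all $a$. The function $\hat y_t$ does not depend on $b_t$, so

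$$
\langle\pi_t,\hat y_t\rangle-\hat y_t(b_t)+Y(b_t,\omega_t)-Y(a_t,\omega_t)
$$

is a bounded martingale difference. Also $\log|\mathcal A^\circ|\le C(m+1)q\iota\le C\beta_m^2$. Hence (F1), (F2) and Lemma 2 give, on $\mathcal E$ and outside a further event of probability $\delta/2$,

$$
R_T\le C\beta_m\sqrt T+\sum_t\big[\hat y_t(b_t)-Y(b_t,\omega_t)\big]\le C\beta_m\sqrt T+\sum_i\Lambda_{im}\sum_t\sup_{g\in\mathcal M_{t-1}}\|w_{i,t}(f,g)\|. \tag{9}
$$

Fix $i$ and set $\Psi_t=\frac12\big(\Phi_i(z_{i,t},a_{i,t})-\Phi_i(z_{i,t}^f,b_{i,t})\big)$, with $V_t$ as in (F3). These operators are unknown to the agent, but they do not depend on $g$, and $w_{i,t}(f,g)=2\Psi_t^*(f_i-g_i)$. For $g\in\mathcal M_{t-1}$, since $\tau_i^2\ge\lambda$,

$$
\|f_i-g_i\|_{V_{t-1}}^2\le4\lambda B^2+\tau_i^2/4\le C\tau_i^2.
$$

Thus $\|w_{i,t}(f,g)\|\le C\tau_i\|\Psi_t^*V_{t-1}^{-1}\Psi_t\|^{1/2}$.

The operator $\Psi_t\Psi_t^*$ is dominated by the sum of $\Phi_i\Phi_i^*$ at its two inputs. Subadditivity of $\log\det(I+\cdot)$ on positive operators gives $\log\det(V_T/\lambda)\le4\gamma_T$. By (F3) and Cauchy–Schwarz, the inner sum in (9) is at most $C\tau_i\sqrt{T\gamma_T}$. Finally, $\beta_m\le\tau_m$ absorbs the first term of (9). ∎

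#### A.2.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Dividing (8) by $W_{i,t}$ gives $W_{i,t}\le5\beta_i+5\kappa\sum_{j\in an_i}W_{j,t}$. Lemma 7 therefore applies with the recursively defined radii

$$
\tau_i=5\beta_i+5\kappa\sum_{j\in an_i}\tau_j.
$$

Put $S_i=\sum_j\Lambda_{ji}\tau_j=\tau_i+L\sum_{k\in pa_i}S_k$. Since $L\ge1$, we have $\sum_{j\in an_i}\tau_j\le\sum_{k\in pa_i}S_k$. Hence

$$
S_i\le5\beta\Lambda_i+(L+5\kappa)\sum_{k\in pa_i}S_k.
$$

Induction gives $S_i\le5\beta(N_i+1)\Lambda_i(L+5\kappa)$, because $\Lambda_i\le\Lambda_i(L+5\kappa)$ and $N_k+1\le N_i$ for $k\in pa_i$. Substituting $S_m$ into Lemma 7 proves the theorem. ∎

*Proof of Theorem 2.* Put $\alpha=\beta/\sqrt T$. We may assume $\alpha\le1$, since $R_T\le2BT$. Solving (8) gives

$$
W_{i,t}\le5\beta_i+3\Big(\sqrt{dT}\,\Lambda_i\max_{j\in an_i}W_{j,t}\Big)^{1/2}.
$$

We show by induction that $W_{i,t}\le\tau_i:=25\sqrt{dT}\,\Lambda_i\,\alpha^{2^{-N_i}}$. The first term is at most $\tau_i/5$. Every ancestor $j$ has $\Lambda_j\le\Lambda_i$ and $N_j\le N_i-1$, so the second term is at most $3\tau_i/5$.

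A path ending at $m$ can be split at no more than $N+1$ nodes, so $\sum_i\Lambda_{im}\Lambda_i\le(N+1)\Lambda_m$. Lemma 7 now gives the result. ∎

#### A.2.4 Proof of Theorem 3

We construct a system that pays a reward only at one unknown action $\theta\in\{1,\dots,A\}^r$. Each mechanism depends on at most one coordinate of $\theta$, yet the confounded noise conceals partial matches. Encoding a conjunction in a matrix product is in the spirit of Barrington (1989).

Index coordinates by $j\in\mathbb Z_r$, and put $u_j=\mathbf 1[a_j=\theta_j]$ for $a\in\{1,\dots,A\}^r$. Let $n=\lceil\log_2r\rceil$. Let $M$ be the smallest positive even integer with $M^{2^n}\ge20r^2\sqrt T$, and set $M_l=M^{2^{n-l}}$ for $0\le l\le n$. Then

$$
M_{l-1}=M_l^2,\qquad M\le3(20r^2\sqrt T)^{1/r}\le27\,T^{1/(2r)}.
$$

***Step 1.*** *Counters that detect a full match.* For $j\in\mathbb Z_r$ and $1\le k\le r$, draw independent integers $c^\circ_{j,k}$ with law $P(c)=\frac2{M_0}\sin^2(\pi c/M_0)$ on $\{1,\dots,M_0-1\}$. Write $[c]\in\{0,1\}$ for the parity of $c$. Define

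$$
c_{j,0}=c_{j,0}^\circ=1,\qquad c_{j,k}=c^\circ_{j,k}+u_j\,[c_{j+1,k-1}]. \tag{10}
$$

We have $H^2(P,P+1)\le2\pi^2/M_0^2$. Ordering the counters by $k$, Lemma 1 gives

$$
H(\operatorname{Law}c,\operatorname{Law}c^\circ)\le5r^2/M_0\le1/(4\sqrt T). \tag{11}
$$

Over the ring $\mathbb F_2[\zeta]/(\zeta^{r+1})$, with matrix units $E_{j,j'}$ indexed modulo $r$, set

$$
\mathsf M(c)=\sum_j\sum_{k=0}^r[c_{j,k}]\,\zeta^kE_{j,j+k},\qquad \mathsf U=I+\zeta\sum_ju_jE_{j,j+1}.
$$

Modulo 2, equation (10) says that $\mathsf M(c^\circ)=\mathsf U\,\mathsf M(c)$. Moreover, $\det\mathsf U=1+\zeta^r\prod_ju_j$, and $\det\mathsf M(c)$ has constant term 1. Let $\chi(c)\in\mathbb F_2$ be the coefficient of $\zeta^r$ in $\det\mathsf M(c)$. Multiplying determinants gives

$$
\chi(c^\circ)=\chi(c)+\mathbf 1[a=\theta]. \tag{12}
$$

***Step 2.*** *Realization by Lipschitz mechanisms.* Identify $\mathbb R^2$ with $\mathbb C$. Let $e_0(c)=c/M_0$, and let $e_l(c)=\exp(2\pi\mathrm ic/M_l)$ for $l\ge1$. Each $e_l(c)$ determines $[c]$ and, if $l<n$, also $e_{l+1}(c)$. Distinct values of $e_l$ are at least $1/M_l$ apart.

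Create nodes $(j,k,l)$ for $j\in\mathbb Z_r$, $1\le k\le r$ and $0\le l\le n$. Such a node has action $a_j$ and noise $e_l(c^\circ_{j,k})$. Its parents are $(j+1,k-1,l)$ if $k\ge2$, and $(j,k,l-1)$ if $l\ge1$. Its mechanism is $\mathbf 1[a_j=\theta_j]\,\psi$, where

$$
\psi\big(e_l(c'),e_{l-1}(c)\big)=[c']\,\big(e_l(c)-e_l(c-1)\big),\qquad c,c'\in\{1,\dots,M_0\}.
$$

For $k=1$, the first argument is absent and $[c']=1$. For $l=0$, the second is absent and the difference is $1/M_0$. Induction shows that the node takes the value $e_l(c_{j,k})$.

The difference $e_l(c)-e_l(c-1)$ has modulus at most $\min\{2,2\pi/M_l\}$, so $\psi$ is $2\pi$-Lipschitz in its first argument. For $l\ge1$, the difference equals $e_l(c)(1-e_l(-1))$, and

$$
|e_l(c)-e_l(\tilde c)|\le2\pi M_l\,|e_{l-1}(c)-e_{l-1}(\tilde c)|.
$$

This holds because $e_1=\exp(2\pi\mathrm iM_1e_0)$ and $e_l=e_{l-1}^{M_l}$ for $l\ge2$. Thus $\psi$ is $4\pi^2$-Lipschitz in its second argument. Kirszbraun's theorem, followed by a projection, extends $\psi$ to a $46$-Lipschitz function bounded by 2. Distinct actions are at least 1 apart, so the mechanism is $50$-Lipschitz.

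Give the node the kernel $\frac14\mathbf 1[a_j=a_j']\,\psi(z)\psi(z')^\top$. The mechanism has norm at most 2. A Gram matrix of $T$ inputs has rank at most $A$ and trace at most $T$, so its information gain is at most $\frac A2\log(1+T)$.

Add a root with zero mechanism and noise $x_*=(-1)^{\chi(c^\circ)}$. The reward node has this root and all nodes $(j,k,n)$ as parents. It has no noise, and its mechanism is

$$
M^{-1}\,\mathbf 1\big[x_*\ne(-1)^{\chi(c)}\big].
$$

This is a $1$-Lipschitz function of the finitely many parent values. Extend it to a $1$-Lipschitz $F$ with values in $[0,1]$, and use the rank-one kernel $F(z)F(z')$. The graph has depth $r+n$ and in-degree $r^2+1$. Neither the kernels nor the noise law depend on $\theta$. By (12), the reward is $M^{-1}\mathbf 1[a=\theta]$.

***Step 3.*** *Finding $\theta$ takes too long.* In the null system, all $u_j$ are zero and $c=c^\circ$. By (12), whenever $a\ne\theta$, the whole observation is the same function of $c$ as in the null system. By (11), its law is within Hellinger distance $1/(4\sqrt T)$ of the null law.

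Fix an algorithm. Since $A^r\ge4T$, some $\theta$ is played within $T$ rounds with probability at most $1/4$ in the null system. Consider an auxiliary environment that follows system $\theta$ at every $a\ne\theta$ and follows the null system at $a=\theta$. The probability of never playing $\theta$ is the same there as in system $\theta$.

In each round, the conditional Hellinger affinity between the auxiliary and null environments is at least $1-1/(32T)$. The affinity of the full histories is therefore at least $(1-1/(32T))^T\ge31/32$. Their Hellinger distance, and hence their total variation distance, is at most $1/4$.

In system $\theta$, the algorithm thus never plays $\theta$ with probability at least $1/2$. On that event,

$$
R_T=T/M\ge\tfrac1{27}\,T^{1-1/(2r)}.
$$

The second inequality of the theorem follows from $A\le3T^{1/r}$. ∎
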